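\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\w}{\mathbf{w}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Lc}{L_{\mathrm{cross}}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]

\title{Why is a Convolutional Filter Easy to Learn? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Du, Lee and Tian that gradient descent recovers a ReLU convolutional filter at a linear rate when the input distribution is smooth and the patches are close.
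We write the gradient as a symmetric positive semidefinite matrix times the error, plus a remainder controlled by the closeness of patches.
The triangle inequality then gives the contraction.
The same argument allows larger step sizes and makes the iteration count linear, rather than quadratic, in the condition number.
It also avoids a monotonicity property that the original proof uses and that can fail for two patches.
Finally, we derive the companion guarantee for stochastic gradient descent, with a necessary correction to its step size.
\end{abstract}

\section{Introduction}

Convolutional networks are trained by gradient methods on non-convex objectives, and even for one filter it takes work to explain why this succeeds.
Without assumptions on the input the problem is NP-hard \citep{bg17}, and the early positive results for gradient descent relied on formulas special to Gaussian input.
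\citet{dlt18} replaced Gaussianity by bounds on a few second moments of the patches.
This paper gives a simpler proof of their main theorem.

The model is one filter followed by ReLU and average pooling.
An input is a random matrix $\Z\in\mathbb{R}^{p\times k}$ whose columns $\Z_i$ are the patches.
With $\sigma(x)=\max(x,0)$ and an unknown teacher $\w_*\ne\mathbf{0}$, the prediction and the loss are
\[
f(\w,\Z)=\frac1k\sum_{i=1}^k\sigma(\w^\top\Z_i),\qquad
\ell(\w,\Z)=\frac12\big(f(\w,\Z)-f(\w_*,\Z)\big)^2 .
\]
Write $\nabla\ell(\w)=\E[\nabla_\w\ell(\w,\Z)]$.
The iterates are $\w_{t+1}=\w_t-\eta_t g(\w_t)$.
In gradient descent $g=\nabla\ell$.
In stochastic gradient descent (SGD), $g(\w_t)$ is random, with mean $\nabla\ell(\w_t)$ given the past.

We make two contributions.
\begin{itemize}
\item \textbf{A Short Proof of Learnability.}
We prove Theorem~3.1 of \citet{dlt18}, with its assumptions and constants, by treating each update as a perturbed gradient step on a convex quadratic.
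The two estimates that make up the original proof, a lower bound on $\langle\nabla\ell(\w),\w-\w_*\rangle$ and an upper bound on $\norm{\nabla\ell(\w)}$, are not needed.
\item \textbf{Stronger and Corrected Guarantees.}
The proof gives an iteration count linear in the condition number, and it closes a gap in the original argument.
For SGD, we show that Theorem~3.2 of that paper does not hold as printed, and we prove two corrected forms.
\end{itemize}

\subsection{Related Works}

For Gaussian input, \citet{tian17} and \citet{sol17} analyzed gradient methods for one ReLU neuron, and \citet{bg17} treated a filter with non-overlapping patches.
\citet{gkm18} gave a short analysis for overlapping patches and symmetric distributions.
However, it concerns a different update rule, Convotron.

For gradient descent on more general distributions, the closest work is \citet{dlt18} itself, and we know of no other proof of its convolutional theorem.
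\citet{ys20}, \citet{fcg20} and \citet{vys21} also argue through the correlation between the gradient and the error.
Their results are for a single neuron, where there is no interaction between patches.

Several of our ingredients are borrowed.
The activation regions, the observation that the region where only the student is active has a favorable sign, and the bound on the angle in terms of the distance are due to \citet{dlt18}.
Turning gradient descent into a linear recursion through secant slopes is classical; \citet{os19} use it for generalized linear models with smooth, strictly increasing activations.
The recursion on moment generating functions in our SGD proof follows \citet{hlpr19}.
What we add is the use of one secant slope for a pooled region, which keeps the recursion symmetric, and the use of the closeness assumption at an eigenvector to compare different angles.

\subsection{Organization}

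Section~\ref{sec:warm} shows the idea for one neuron.
Section~\ref{sec:main} states the results and compares the proofs, and Section~\ref{sec:con} concludes.
Appendix~\ref{sec:proofs} contains the complete proofs, and Appendix~\ref{sec:ex} gives two examples.

\subsection{Notations}

We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, $\preceq$ for the semidefinite order, and $\theta(\cdot,\cdot)\in[0,\pi]$ for the angle between nonzero vectors.
The error is $\vu=\w-\w_*$, and $\vu_t=\w_t-\w_*$.
Throughout, $p\ge2$, the patches have finite second moments, and $\sigma'(0)=1$.
For SGD only, we assume $\norm{g(\w)}\le B$ whenever $\norm{\vu}<\norm{\w_*}$.

\section{Warm Up: One Neuron as a Linear Recursion}
\label{sec:warm}

Let $k=1$.
We can write $\sigma(\w^\top\Z)-\sigma(\w_*^\top\Z)=s\,\Z^\top\vu$, where the secant slope $s$ lies in $[0,1]$ and equals $1$ when both neurons are active.
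Therefore
\[
\nabla\ell(\w)=\mH\vu,\qquad \mH=\E\big[s\,\Z\Z^\top\ind{\w^\top\Z\ge0}\big].
\]
The matrix $\mH$ depends on $\w$, but it is always symmetric.
It lies between the second moment on the region where both neurons are active and the second moment on the region where the student is active.
A gradient step multiplies the error by $\mI-\eta\mH$, whose norm is $1-\eta\lambda_{\min}(\mH)$ for $0\le\eta\le1/\lambda_{\max}(\mH)$.
So the analysis is that of linear regression.

For $k>1$, giving each patch its own slope produces a matrix that need not be symmetric.
We will pool the patches of each region first and take a slope afterwards.

\section{Main Results for a Convolutional Filter}
\label{sec:main}

For $\w\neq\mathbf{0}$, pool the patches that activate both filters, only the student, and only the teacher:
\begin{align*}
\va_\w&=\frac1k\sum_{i}\Z_i\,\ind{\w^\top\Z_i\ge0,\ \w_*^\top\Z_i\ge0},\\
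\vb_\w&=\frac1k\sum_{i}\Z_i\,\ind{\w^\top\Z_i\ge0,\ \w_*^\top\Z_i<0},\\
\vc_\w&=\frac1k\sum_{i}\Z_i\,\ind{\w^\top\Z_i<0,\ \w_*^\top\Z_i\ge0}.
\end{align*}
These are $\Z_{S(\w,\w_*)}$, $\Z_{S(\w,-\w_*)}$ and $\Z_{S(-\w,\w_*)}$ in \citet{dlt18}, who consider continuous distributions, so that the boundaries of the regions do not matter.
The next two assumptions are theirs.
The first measures smoothness and the second measures the closeness of patches.

\begin{asmp}\label{asmp:smooth}
For $\phi\in[0,\pi]$ let
\[
\gamma(\phi)=\inf_{\theta(\w,\w_*)=\phi}\lambda_{\min}\big(\E[\va_\w\va_\w^\top]\big),\qquad
L(\phi)=\sup_{\theta(\w,\w_*)=\phi}\lambda_{\max}\big(\E[\va_\w\va_\w^\top]\big).
\]
There is $\beta>0$ such that $\norm{\E[\vb_\w\vb_\w^\top]}\le\beta\,\theta(\w,\w_*)$ whenever $\theta(\w,\w_*)\le\pi/2$.
\end{asmp}

\begin{asmp}\label{asmp:cross}
There is $\Lc\ge0$ such that, whenever $\theta(\w,\w_*)\le\pi/2$,
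\[
\norm{\E[\va_\w\vb_\w^\top]}+\norm{\E[\va_\w\vc_\w^\top]}+\norm{\E[\vb_\w\vc_\w^\top]}\le\Lc\,\theta(\w,\w_*).
\]
\end{asmp}

\begin{thm}\label{thm:gd}
Under these assumptions, let $\phi_t=\arcsin(\norm{\vu_t}/\norm{\w_*})$, and suppose that $\norm{\vu_0}<\norm{\w_*}$ and $\gamma(\phi_0)>6\Lc$.
If gradient descent uses step sizes
\begin{equation}\label{eq:step}
0\le\eta_t\le\inf_{0\le\phi\le\phi_t}\frac{1}{L(\phi)+2\beta},
\end{equation}
then for every $t\ge0$, with $\mu_t=\max\{\gamma(\phi_t),\gamma(\phi_0)\}-6\Lc>0$,
\begin{equation}\label{eq:strong}
\norm{\vu_{t+1}}\le\Big(1-\frac89\eta_t\mu_t\Big)\norm{\vu_t}.
\end{equation}
In particular,
\begin{equation}\label{eq:dlt}
\norm{\w_{t+1}-\w_*}^2\le\Big(1-\frac{\eta_t(\gamma(\phi_t)-6\Lc)}{2}\Big)\norm{\w_t-\w_*}^2 .
\end{equation}
\end{thm}

Theorem~3.1 of \citet{dlt18} asserts \eqref{eq:dlt}, under the same hypotheses, for step sizes up to
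\[
\inf_{0\le\phi\le\phi_t}\frac{\gamma(\phi)-6\Lc}{2(L(\phi)+10\Lc+4\beta)^2}.
\]
Since $\gamma\le L$, all such step sizes satisfy \eqref{eq:step}, so Theorem~\ref{thm:gd} contains theirs.
For $k=1$ we may take $\Lc=0$, which also gives their rate for one neuron (their Theorem~2.2).

Let $\bar L=\sup_{\phi\le\phi_0}L(\phi)$ and $\kappa=(\bar L+2\beta)/(\gamma(\phi_0)-6\Lc)$.
By \eqref{eq:strong}, the constant step $1/(\bar L+2\beta)$ reaches relative error $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations.
The constant step in the original analysis leads to $O(\kappa^2\log(1/\epsilon))$.

We next turn to stochastic gradients.

\begin{thm}\label{thm:sgd}
Under Assumptions~\ref{asmp:smooth} and~\ref{asmp:cross}, let $0<r_0=\norm{\vu_0}<\norm{\w_*}$, and let $\phi_1\in(\phi_0,\pi)$ satisfy $\mu=\gamma(\phi_1)-6\Lc>0$.
Fix $\delta\in(0,1)$.
For all sufficiently small $\epsilon>0$, with $\rho=\epsilon\norm{\w_*}$, SGD with constant step $\eta>0$ satisfies each of the following with probability at least $1-\delta$.
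\begin{itemize}
\item[(a)] If $\eta\le\dfrac{\mu\rho^2}{8B^2\log(4/\delta)}$ and $T=\Big\lceil\dfrac1{\eta\mu}\log\dfrac{2r_0^2}{\rho^2}\Big\rceil$, then $\norm{\vu_T}\le\rho$.
\item[(b)] If $\eta\le\dfrac{\mu\rho^2}{2B^2}$ and $T=\Big\lceil\dfrac1{\eta\mu}\log\dfrac{2r_0^2}{\delta\rho^2}\Big\rceil$, then $\min_{t\le T}\norm{\vu_t}\le\rho$.
\end{itemize}
\end{thm}

This differs from the printed Theorem~3.2 of \citet{dlt18}.
For a particular $\phi_1$, that theorem claims $\norm{\vu_T}\le\rho$ with
\[
\eta=\Theta\Big(\frac{\mu^2\rho^2}{B^2}\Big),\qquad
T=O\Big(\frac{B^2}{\mu^2\rho^2}\log\frac{r_0}{\delta\rho}\Big),
\]
where the hidden constants are absolute.
This cannot hold for every $\delta$, because the step size has to shrink with $\delta$ (Appendix~\ref{sec:ex}).
Part (a) keeps the conclusion about the last iterate, at the cost of at most a factor $O(\log(4/\delta))$ in $T$.
Part (b) keeps the printed $T$ and concerns the best iterate.
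Both have $\mu$ in place of $\mu^2$ in the step size, which is the power consistent with the printed $T$.

\subsection{What makes the proof simpler?}

The original proof expands the gradient into seven sums over pairs of patches.
It bounds the correlation with the error through a chain of five inequalities.
It then needs a second bound, on the norm of the gradient, whose derivation is omitted.
Balancing the two in the expansion of $\norm{\vu_{t+1}}^2$ is what forces the small step size.

We replace all of these stages by the identity
\[
\vu_{t+1}=(\mI-\eta_t\mH)\vu_t-\eta_t\vR
\]
of Lemma~\ref{lem:key} and the triangle inequality.
Assumption~\ref{asmp:smooth} bounds the spectrum of the symmetric matrix $\mH$, and Assumption~\ref{asmp:cross} bounds the remainder $\vR$.
This gives the rate $\gamma(\theta_t)-\pi\Lc$ at the true angle $\theta_t=\theta(\w_t,\w_*)\le\phi_t$.

The original proof finishes by using $\gamma(\theta_t)\ge\gamma(\phi_t)$.
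If this is granted, Lemma~\ref{lem:key} is the only lemma we need.
The inequality holds for $k=1$, but for $k>1$ patches can cancel in $\va_\w$, and $\gamma$ need not be monotone (Appendix~\ref{sec:ex}).
Lemma~\ref{lem:angle} supplies the missing step with no additional assumption.

\section{Conclusions and Future Works}
\label{sec:con}

When patches are close, a gradient step on a convolutional filter is a gradient step on a convex quadratic up to a small error.
This yields the theorem of \citet{dlt18} with larger step sizes.
Their sufficient conditions on the distribution and their analysis of random initialization concern the hypotheses of the theorem, and we have not revisited them.
A natural next question is whether a similar symmetric decomposition exists for several filters, or when the output weights are also trained.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of the Theorem for Gradient Descent}

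\begin{lem}\label{lem:key}
If $\theta=\theta(\w,\w_*)\le\pi/2$, then $\nabla\ell(\w)=\mH\vu+\vR$, where $\mH$ is symmetric,
\[
\gamma(\theta)\mI\preceq\mH\preceq(L(\theta)+2\beta)\mI,
\qquad\text{and}\qquad
\norm{\vR}\le\pi\Lc\norm{\vu}.
\]
\end{lem}

\begin{proof}
Drop the subscript $\w$.
The student outputs $(\va+\vb)^\top\w$, with gradient $\va+\vb$, and the teacher outputs $(\va+\vc)^\top\w_*$.
Hence
\[
\nabla\ell(\w)=\E\big[(\va+\vb)(\va^\top\vu+\vb^\top\w-\vc^\top\w_*)\big].
\]
Since $\vb^\top\w\ge0\ge\vb^\top\w_*$, we have $\vb^\top\w=s\,\vb^\top\vu$ for a random scalar $s\in[0,1]$.
So the identity holds with
\[
\mH=\E[\va\va^\top+s\,\vb\vb^\top],\qquad
\vR=\E[\va\vb^\top]\w+\E[\vb\va^\top]\vu-\E[\va\vc^\top+\vb\vc^\top]\w_*,
\]
and Assumption~\ref{asmp:smooth} gives the bounds on $\mH$.
Each of $\w,\w_*$ lies within distance $\norm{\vu}$ of the line spanned by the other, so
\begin{equation}\label{eq:sine}
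m\sin\theta\le\norm{\vu},\qquad\text{where } m=\max\{\norm{\w},\norm{\w_*},\norm{\vu}\}.
\end{equation}
Assumption~\ref{asmp:cross} and $2\theta\le\pi\sin\theta$ now give $\norm{\vR}\le2\Lc\theta m\le\pi\Lc\norm{\vu}$.
\end{proof}

The next lemma takes the place of monotonicity of $\gamma$.

\begin{lem}\label{lem:angle}
If $0\le\theta\le\phi<\pi$, then $\gamma(\theta)-\pi\Lc\ge\frac89(\gamma(\phi)-6\Lc)$.
\end{lem}

\begin{proof}
Take any $\w$ at angle $\theta$ from $\w_*$.
Let $\vv$ be a unit eigenvector for the least eigenvalue of $\E[\va_\w\va_\w^\top]$, with its sign chosen so that $\theta(\vv,\w_*)\le\pi/2$.
Write the sum $\vv^\top\va_\w$ as $P-N$, where $P$ collects its positive terms and $-N$ its negative terms.
Every patch in this sum activates the teacher, so $0\le P\le\vv^\top\va_\vv$ and $0\le N\le-\vv^\top\vc_\vv$.
Assumption~\ref{asmp:cross}, applied at $\vv$, gives $\E[PN]\le\frac\pi2\Lc$.

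Rotate $\w$ away from $\w_*$, in a plane containing both, to a vector $\w'$ at angle $\phi$.
Then $\w$ is a nonnegative combination of $\w'$ and $\w_*$, so every patch counted in $\va_{\w'}$ is counted in $\va_\w$.
Thus
\[
\tfrac89(\vv^\top\va_{\w'})^2\le\tfrac89\max(P,N)^2\le(P-N)^2+\tfrac43PN,
\]
where the last inequality is $(\frac13\max(P,N)-\min(P,N))^2\ge0$.
Taking expectations and then the infimum over $\w$ gives $\frac89\gamma(\phi)\le\gamma(\theta)+\frac{2\pi}3\Lc$.
The claim follows because $5\pi<16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Assume inductively that $\norm{\vu_t}\le\norm{\vu_0}<\norm{\w_*}$.
Then $\w_t^\top\w_*>0$, so $\theta_t=\theta(\w_t,\w_*)$ is acute, and \eqref{eq:sine} gives $\theta_t\le\phi_t\le\phi_0$.
By Lemma~\ref{lem:key} and \eqref{eq:step}, $0\preceq\mI-\eta_t\mH\preceq(1-\eta_t\gamma(\theta_t))\mI$.
Hence
\[
\norm{\vu_{t+1}}=\norm{(\mI-\eta_t\mH)\vu_t-\eta_t\vR}
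\le\big(1-\eta_t\gamma(\theta_t)+\pi\eta_t\Lc\big)\norm{\vu_t}
\le\big(1-\tfrac89\eta_t\mu_t\big)\norm{\vu_t},
\]
by Lemma~\ref{lem:angle} with $\phi=\phi_t$ and with $\phi=\phi_0$.
This is \eqref{eq:strong}.
The last factor lies in $[0,1]$, so the induction continues.
Its square is therefore at most $1-\frac12\eta_t\mu_t$, which gives \eqref{eq:dlt}.
\end{proof}

\subsection{Proof of the Theorem for SGD}

We use Hoeffding's lemma \citep{hoe63}: if $|X|\le c$, then $\E e^X\le\exp(\E X+c^2/2)$.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Take $\epsilon$ small enough that $\rho<r_0$ and $\eta\mu<1$.
Let $V_t=\norm{\vu_t}^2$ and $r_1=\norm{\w_*}\sin(\min\{\phi_1,\pi/2\})>r_0$.
Let $\tau$ be the first time at which $\norm{\vu_t}\ge r_1$, and let $\E_t$ denote expectation given the history up to $\w_t$.
For $t<\tau$ the angle $\theta(\w_t,\w_*)$ is acute and at most $\phi_1$, so the bound on $g$ and Lemmas~\ref{lem:key} and~\ref{lem:angle} give
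\begin{equation}\label{eq:drift}
V_{t+1}\le V_t-2\eta\langle g(\w_t),\vu_t\rangle+\eta^2B^2,\qquad
2\,\E_t\langle g(\w_t),\vu_t\rangle\ge\tfrac{16}9\mu V_t\ge\tfrac32\mu V_t .
\end{equation}
Put $\lambda=\mu/(4\eta B^2)$.
Hoeffding's lemma with $c=2\lambda\eta B\sqrt{V_t}$ shows that, for $t<\tau$,
\[
\E_t\,e^{\lambda V_{t+1}}\le\exp\big((1-\eta\mu)\lambda V_t+\eta\mu/4\big).
\]
Thus $Y_t=e^{\lambda V_t-1/4}\,\ind{\tau\ge t}$ satisfies $\E_tY_{t+1}\le Y_t^{1-\eta\mu}$.
By Jensen's inequality and induction, $\E Y_t\le\exp(\lambda r_0^2e^{-\eta\mu t})$.
Markov's inequality then gives, for all $t$ and $r$,
\begin{equation}\label{eq:tail}
\prob[\tau\ge t,\ V_t\ge r^2]\le2\exp\big(-\lambda(r^2-e^{-\eta\mu t}r_0^2)\big).
\end{equation}
Summing over $1\le t\le T$ with $r=r_1$ yields $\prob[\tau\le T]\le2Te^{-\lambda(r_1^2-r_0^2)}$.
In both parts $\rho^2\ge2\eta B^2/\mu$.
So, as $\epsilon\to0$ with the other parameters fixed, $\eta\to0$ and $T$ grows at most like $\eta^{-1}\log\eta^{-1}$, while $\lambda$ is proportional to $\eta^{-1}$.
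Hence $\prob[\tau\le T]\le\delta/2$ for all small $\epsilon$.

For (a), apply \eqref{eq:tail} with $t=T$ and $r=\rho$.
The remaining failure probability is at most $2e^{-\lambda\rho^2/2}\le\delta/2$.

For (b), let $\mathcal{A}_t$ be the event that $\rho<\norm{\vu_j}<r_1$ for all $j\le t$.
On $\mathcal{A}_t$ we have $\eta^2B^2\le\eta\mu V_t/2$, so \eqref{eq:drift} gives $\E_tV_{t+1}\le(1-\eta\mu)V_t$.
These events decrease with $t$, and therefore
\[
\rho^2\,\prob[\mathcal{A}_T]\le\E[V_T\ind{\mathcal{A}_T}]\le e^{-\eta\mu T}r_0^2\le\delta\rho^2/2 .
\]
Outside $\mathcal{A}_T\cup\{\tau\le T\}$, some $t\le T$ has $\norm{\vu_t}\le\rho$.
\end{proof}

\section{Additional Examples}
\label{sec:ex}

The proofs above do not use these examples.
In both, $p=2$ and $\w_*=\ve_1$.

\paragraph{The function $\gamma$ need not be monotone.}
Let $k=2$.
With probability $1-q$, let $\Z_1=\Z_2$ be uniform on the unit vectors within angle $\pi/4$ of $\ve_1$.
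With probability $q$, let $\Z_1$ be uniform on the unit circle and let $\Z_2$ be its reflection in the first axis.
At every angle $\phi\le\pi/4$, the first case contributes the same positive definite matrix to $\E[\va_\w\va_\w^\top]$, and its least eigenvalue has eigenvector $\ve_2$.
The second case contributes a multiple of $\ve_1\ve_1^\top$ at $\phi=0$.
At $\phi=\pi/4$ it contributes a positive definite matrix, since $\va_\w=\Z_1/2$ for all $\Z_1$ in an arc.
Hence $\gamma(0)<\gamma(\pi/4)$.
Identical patches have no cross moments, so we may take $\Lc=O(q)$, and $\gamma(\pi/4)>6\Lc$ for small $q>0$.

\paragraph{The step size of SGD must depend on $\delta$.}
Let $k=1$ and let $\Z$ be uniform on the unit circle.
Then $\gamma>0$ on $[0,\pi)$, and $\Lc$ may be arbitrarily small.
Take $\w_0=\frac32\ve_1$ and $g(\w_t)=\nabla\ell(\w_t)+\xi_t\ve_1/8$, with independent uniform signs $\xi_t$.
For $\eta\le1$ the iterates are $\w_t=(1+x_t)\ve_1$, where
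\[
x_{t+1}=(1-\eta/4)x_t-\eta\xi_t/8,\qquad |x_t|\le1/2 .
\]
Suppose $\eta=\Theta(\epsilon^2)$ and let $\epsilon\to0$.
If $T<1/\eta$, then $x_T$ has mean at least $3/8$ and variance $O(\eta)$, so $\prob[|x_T|>\epsilon]\to1$.
If $T\ge1/\eta$, then $x_T-\E x_T$ is a sum of independent terms of size at most $\eta/8$, with total variance $\Theta(\eta)=\Theta(\epsilon^2)$.
By Lindeberg's central limit theorem, $\prob[|x_T|>\epsilon]$ then stays above some $\delta_0>0$, however $T$ is chosen.
Here $\delta_0$ depends only on the constants in $\eta=\Theta(\epsilon^2)$.
So if those constants do not depend on $\delta$, the guarantee for the last iterate fails for every $\delta<\delta_0$.

\end{document}
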